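# The block BNS method with logarithmic memory attains the conjugate gradient rate on quadratic functions with regular spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The block version of the limited-memory BNS method is analyzed on strictly convex quadratic functions, with one block, the usual scaling and exact arithmetic. Suppose that the normalized conjugate gradient residual polynomials of degree at most $K$ are bounded by $M$ on an interval $[0,L]$ containing the spectrum. It is proved that with unit stepsizes and $m\ge C\log(2MK)$ stored pairs, the method follows the conjugate gradient method through iteration $K-2$, with relative error at most $(2MK)^C2^{-m}$. Here $C$ is an absolute constant. For spectra without wide gaps and a random initial gradient, $O(\log(N/\varepsilon))$ pairs therefore give accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations with high probability, where $N$ is the dimension and $\kappa$ the condition number. With a Wolfe line search which has standard parameters and tries the unit step first, $O(\log^3(2MK))$ pairs keep the method within $O(\log 2M)$ iterations of conjugate gradients.

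**Keywords:**
Unconstrained minimization, block variable metric methods, limited-memory methods, conjugate gradients, orthogonal polynomials, rate of convergence

## 1 Introduction

In this report we ask how many stored vectors the block BNS method of Vlček and Lukšan [19] needs in order to converge as fast as its full-memory version.

To minimize $f:\mathcal R^N\to\mathcal R$, the method sets $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$. The stepsize $t_k$ is normally required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k. \tag{1.1}$$

Let $y_k=g_{k+1}-g_k$, and let $S_k$, $Y_k$ have the columns $s_j$, $y_j$, $\max(0,k-m)\le j<k$. If all stored pairs form one block, then

$$H_k=S_k(S_k^TY_k)^{-1}S_k^T+\zeta_kP_k^TP_k,\quad P_k=I-Y_k(S_k^TY_k)^{-1}S_k^T,\quad \zeta_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}. \tag{1.2}$$

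This is the block BFGS update of Schnabel [15] and of Hu and Storey [8], applied to $\zeta_kI$. In [19] it is shown that for quadratic functions this update minimizes a weighted Frobenius error among corrected BFGS updates, and that unit stepsizes produce conjugacy. These results concern one or two iterations and give no rate of convergence.

The known results on rates are of several kinds. With exact line searches, the L-BFGS and BNS methods [2], [12] reproduce the conjugate gradient (CG) method on quadratic functions for every $m$, see [9], [12], so memory plays no role. With inexact searches, the linear rate proved in [11] deteriorates as $m$ grows. Multisecant methods with unit steps match Krylov subspace methods as long as no pair is discarded, see [16], [20]. One can also recover a Krylov subspace method from a short recurrence by storing corrected vectors, see [7], [21] and the related corrections in [18]. The difficult case is a sliding window of unmodified pairs with unit steps. It has been studied mainly for Anderson acceleration, see [6] and [10], where examples without square-root acceleration are given for each fixed window. We know of no proof that a method of this last kind attains the CG rate with a window much shorter than the number of iterations.

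We prove this for (1.2), with a window of logarithmic length, on quadratic functions whose spectrum is regular in the sense of Assumption 2.1. Each additional pair halves our bound on the deviation from CG. In all but logarithmically many iterations, the method is at most one step behind CG and the unit step satisfies (1.1). The method needs no spectral information. Two facts are behind this result. First, the usual scaling $\zeta_k$ makes the influence of old pairs decay geometrically. Second, the errors caused by discarding pairs are amplified only polynomially.

The result concerns exact arithmetic and the one-block method, without the switching rules of [19]. It does not cover the L-BFGS method, nonquadratic functions, or spectra with wide gaps. The constants are absolute, but we do not evaluate them.

In Section 2 we relate the method to CG and state the regularity assumption. The scaling parameter is studied in Section 3 and the propagation of errors in Section 4. The main theorems are proved in Section 5. Section 6 contains applications and examples showing the limits of the estimates.

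We denote the Euclidean norm by $|\cdot|$. For the Hessian $G$ we write $\langle u,v\rangle=u^TGv$ and $\|v\|=\langle v,v\rangle^{1/2}$. Projectors and the symbol $\perp$ refer to this inner product. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2 The block BFGS update and conjugate gradients

From now on $f(x)=\frac12(x-x^*)^TG(x-x^*)$, with $G$ symmetric positive definite. In the proofs we take $x^*=0$.

### 2.1 The method on quadratic functions

The CG method is given by $c_0=x_0$, $p_0=-g_0$ and

$$r_k=\nabla f(c_k),\quad \alpha_k=\frac{|r_k|^2}{\|p_k\|^2},\quad c_{k+1}=c_k+\alpha_kp_k,\quad \beta_k=\frac{|r_{k+1}|^2}{|r_k|^2},\quad p_{k+1}=-r_{k+1}+\beta_kp_k.$$

We use its standard properties, see [13]. For $i\ne j$ we have $r_i^Tr_j=0$ and $p_i\perp p_j$. The point $c_k$ minimizes $f$ on $x_0+\mathcal K_k$, where $\mathcal K_k=\mathrm{span}(p_0,\dots,p_{k-1})$, and

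$$f(x)=f(c_k)+\tfrac12\|x-c_k\|^2,\qquad x\in x_0+\mathcal K_k. \tag{2.1}$$

**Algorithm 2.1**

*Data:* A number of pairs $m\ge1$, a point $x_0$ and a number $\zeta_0$ with $0.1\le\zeta_0/\alpha_0\le2$.

*Step 0: First step.* Set $d_0=-\zeta_0g_0$, $t_0=1$, $x_1=x_0+d_0$ and $k=1$.

*Step 1: Direction.* Compute $d_k=-H_kg_k$ by (1.2).

*Step 2: New point.* Choose $t_k>0$, set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and go to Step 1.

Every Wolfe step along $-g_0$ with $\varepsilon_2\le0.9$ gives an admissible $\zeta_0$. The computation of $d_k$ also provides the point

$$\bar x_k=x_k-S_k(S_k^TY_k)^{-1}S_k^Tg_k,\qquad \bar x_0=x_0.$$

Let $Q_k$ be the projector onto the orthogonal complement of the range of $S_k$, with $Q_0=I$. The last assertion of the following lemma is the known full-memory property, cf. [8], [16].

**Lemma 2.1.** *As long as the matrices $S_k^TY_k$ are nonsingular and $r_k\ne0$, we have $x_k\in x_0+\mathcal K_k$ and*

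$$\bar x_k=Q_kx_k,\quad x_k+d_k=Q_k(I-\zeta_kG)Q_kx_k,\quad Q_kc_k=c_k,\quad Q_kp_k=p_k. \tag{2.2}$$

*For $k\le m$ the nonsingularity is automatic, $\bar x_k=c_k$ and $x_k+d_k=c_k+\zeta_kp_k$.*

**Proof.** Since $Y_k=GS_k$, we have $P_k^T=Q_k$ and $P_kG=GQ_k$. This gives the first two formulas and, by induction, $x_k\in x_0+\mathcal K_k$. The other two follow from $c_k,p_k\perp\mathcal K_k$. If the range of $S_k$ equals $\mathcal K_k$, then $Q_kx_k=c_k$ and $Q_kr_k=-p_k$. Hence $d_k-\zeta_kp_k\in\mathcal K_k$, and the last assertion follows by induction. □

### 2.2 Regular spectrum

Let $\varphi_k$ be the polynomial of degree $k$ with $r_k/|r_k|=\varphi_k(G)g_0/|g_0|$. These polynomials are orthonormal for the probability measure $\mu$ which gives each eigenvalue of $G$ the squared Euclidean length of the corresponding component of $g_0/|g_0|$.

**Assumption 2.1.** *We have $K\ge2$ and $r_K\ne0$, the eigenvalues of $G$ lie in $(0,L]$, and $|\varphi_k(\lambda)|\le M$ for $0\le\lambda\le L$, $0\le k\le K$.*

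Every problem with $r_K\ne0$ satisfies this assumption for some $M\ge1$. We speak of a regular spectrum when $M$ is polynomial in the parameters of the problem, as in Corollary 5.1. Since $\varphi_k(0)=|r_0|/|r_k|$, the number $M$ also accounts for the accuracy reached. A bound of this type was used by Chen and Trogdon [3] to prove forward stability of the Lanczos method.

We set $\Gamma=2MK$. By scaling $G$ and $x$, we may suppose in the proofs that $L=4$ and $|g_0|=1$. Let $a_0=0$, $a_{2j+1}=\alpha_j^{-1/2}$, $a_{2j+2}=(\beta_j/\alpha_j)^{1/2}$ and $e_j=p_j/\|p_j\|$. Then

$$\|p_j\|=a_{2j+1}|r_j|,\qquad \frac{|r_{j+1}|}{|r_j|}=\frac{a_{2j+2}}{a_{2j+1}},\qquad Ge_j=a_{2j+2}\frac{r_{j+1}}{|r_{j+1}|}-a_{2j+1}\frac{r_j}{|r_j|}. \tag{2.3}$$

Hence $G$ is tridiagonal in the orthonormal basis $\{e_j\}$, and for $v=\sum v_je_j\in\mathcal K_K$,

$$\langle v,Gv\rangle=|Gv|^2=\sum_j(a_{2j+1}v_j-a_{2j}v_{j-1})^2. \tag{2.4}$$

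We write $R(v)=\langle v,Gv\rangle/\|v\|^2$, so that $\zeta_k=1/R(s_{k-1})$. For a sequence $Z=\{Z_k\}$ of numbers or vectors, let

$$(TZ)_k=-a_{2k+1}a_{2k+2}Z_{k+1}+(a_{2k}^2+a_{2k+1}^2)Z_k-a_{2k-1}a_{2k}Z_{k-1}.$$

If $Z_k=z_k/|r_k|$, then (2.3) gives

$$|r_k|(TZ)_k=-(z_{k+1}-z_k)/\alpha_k+\beta_{k-1}(z_k-z_{k-1})/\alpha_{k-1}, \tag{2.5}$$

where the last term is absent for $k=0$. In particular, $(T\varphi(\lambda))_k=\lambda\varphi_k(\lambda)$.

The next two lemmas use classical tools: chain sequences, the Szegő product and associated polynomials, see [4], [17]. For the inequalities of Chebyshev, Markov and Bernstein see [14].

**Lemma 2.2.** *Let Assumption 2.1 hold. There are numbers $\gamma_0=-1$ and $\gamma_i\in(-1,1)$ such that, with $\ell_i=-\log(1-\gamma_i^2)\ge\gamma_i^2$,*

$$a_i^2=(1-\gamma_{i-1})(1+\gamma_i),\quad 1\le i<2K,\qquad \sum_{i=1}^{2K-1}\ell_i\le2\log M. \tag{2.6}$$

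**Proof.** The bidiagonal matrix in (2.4) has norm at most 2. Therefore the symmetric tridiagonal matrix with diagonal entries 2 and off-diagonal entries $a_1,\dots,a_{2K}$ is positive semidefinite. Since it is irreducible, its proper leading principal submatrices are positive definite. Write its pivots as $1-\gamma_i$, $0\le i\le2K$. The recurrence $1-\gamma_i=2-a_i^2/(1-\gamma_{i-1})$ gives the formula for $a_i^2$, also for $i=2K$, where $\gamma_{2K}\le1$. Thus $\prod_{i=1}^{2K}a_i^2\le4\prod_{i=1}^{2K-1}(1-\gamma_i^2)$.

The leading coefficient of $\varphi_K$ is $\pm1/\prod_{i=1}^{2K}a_i$. A monic polynomial of positive degree has maximum modulus at least 2 on $[0,4]$. Hence $M\ge2/\prod_{i=1}^{2K}a_i$, which yields (2.6). □

**Lemma 2.3.** *Let Assumption 2.1 hold.*

*(a) If $n<K$, $Z_0=0$ and $(TZ)_k-GZ_k=F_k$ for $0\le k\le n$, then $\|Z_k\|\le K^3M\max_j\|F_j\|$ for $k\le n+1$.*

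*(b) The numbers $a_i$ for $1\le i<2K$, the numbers $|r_k|$, $\|p_k\|$ for $k<K$, and $R(v)$ for $0\ne v\in\mathcal K_K$ all lie in $[\Gamma^{-C},\Gamma^C]$.*

**Proof.** (a) Let

$$\psi_{k,j}(\lambda)=\int\frac{\varphi_k(\lambda)-\varphi_k(t)}{\lambda-t}\,\varphi_j(t)\,d\mu(t).$$

Then $\psi_{0,j}=0$, and $(T\psi_{\cdot,j})_k-\lambda\psi_{k,j}=\int\varphi_k\varphi_j\,d\mu$ equals 1 for $k=j$ and 0 otherwise. Thus $Z_k=\sum_j\psi_{k,j}(G)F_j$. Markov's inequality gives $|\varphi_k'|\le K^2M/2$ on $[0,4]$, and hence $|\psi_{k,j}|\le K^2M/2$ there.

(b) From (2.6) we get $1/(2M)\le a_i\le2$. Also $|r_k|=1/\varphi_k(0)\ge1/M$. The Wronskian $a_{2k+1}a_{2k+2}(\varphi_{k+1}\psi_{k,0}-\varphi_k\psi_{k+1,0})$ is independent of $k$ and equals 1. At $\lambda=0$ this reads

$$|r_k|=a_{2k+1}^2\psi_{k,0}(0)-a_{2k+1}a_{2k+2}\psi_{k+1,0}(0)\le4K^2M.$$

The bounds for $\|p_k\|$ follow from (2.3). Finally, (2.3) gives

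$$a_{2j+1}v_j/|r_j|=\sum_{i\le j}(a_{2i+1}v_i-a_{2i}v_{i-1})/|r_i|,$$

so $\|v\|\le\Gamma^C|Gv|$ by (2.4). □

## 3 The scaling parameter

Lemma 2.1 suggests comparing $x_{j+1}$ with $c_j+\zeta_jp_j$. With $\eta_j=\alpha_j/\zeta_j-1$, the steps between these points are

$$\hat s_0=\zeta_0p_0,\qquad \hat s_j=\zeta_jp_j+\eta_{j-1}\zeta_{j-1}p_{j-1}=\zeta_j\|p_j\|(e_j+\xi_je_{j-1}), \tag{3.1}$$

where, by (2.3),

$$\xi_j=\theta_{j-1}\frac{1+\eta_j}{1+\eta_{j-1}},\qquad \theta_{j-1}=\eta_{j-1}\frac{a_{2j+1}}{a_{2j}}. \tag{3.2}$$

When $p_j$ is expressed through $\hat s_j,\hat s_{j-1},\dots$, the coefficients contain products of the $\eta_i$. We show that the usual scaling makes these products decay.

Let $\delta>0$ be a small and $C_0$ a large absolute constant. An index $j\in[0,K-2]$ is called *good* if $j\ge7$ and $|\gamma_i|\le\delta$ for $2j-12\le i\le2j+3$. Otherwise it is *bad*. We set $\omega_j=0$ for good $j$, and $\omega_j=C_0(1+\sum\ell_i)$ for bad $j$, where the sum runs over the positive indices $i$ in the same range. By (2.6),

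$$\#\{j:\ j\text{ bad}\}\le\Omega:=\sum_j\omega_j\le C\log 2M. \tag{3.3}$$

**Lemma 3.1.** *Let Assumption 2.1 hold, $n\le K-2$ and $0.1\le\zeta_0/\alpha_0\le2$. Let positive numbers $\zeta_1,\dots,\zeta_n$ satisfy*

$$|\zeta_jR(\hat s_{j-1})-1|\le\delta. \tag{3.4}$$

*Then $0.49\le\zeta_j/\alpha_j\le1.02$ for every good $j\le n$, and for $0\le i\le l\le n$,*

$$\prod_{j=i+1}^{l}|\xi_j|\le C\,2^{-(l-i)}\exp\sum_{j=i}^{l}\omega_j, \tag{3.5}$$

$$\prod_{j=i}^{l}|\eta_j|\le\Gamma^Ce^{\Omega}\,2^{-(l-i)}. \tag{3.6}$$

**Proof.** Let $j$ be good and $\Phi(\xi)=(1-\xi)^2/(1+\xi^2)$. All the numbers $a_i$ involved below equal $1+O(\delta)$. By (2.4) and (3.4),

$$\eta_i=\Phi(\xi_{i-1})+O(\delta),\qquad j-4\le i\le j,$$

uniformly in $\xi_{i-1}$.

Consider first $\delta=0$, when $\theta_i=\eta_i$. Since $0\le\Phi\le2$, these five numbers $\eta_i$ lie in $[0,2]$. By (3.2), $\xi_{j-3},\xi_{j-2},\xi_{j-1}\ge0$, and thus $\eta_{j-2},\eta_{j-1},\eta_j\in[0,1]$. With $\eta=\eta_{j-2}$, relation (3.2) now gives $\eta/(1+\eta)\le\xi_{j-1}\le1$. As $\Phi$ decreases on $[0,1]$,

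$$\eta_{j-2}\eta_j\le\eta\,\Phi\Big(\frac{\eta}{1+\eta}\Big)=\frac{\eta}{1+2\eta+2\eta^2}\le\frac1{2+2\sqrt2}<\frac14 .$$

For $\delta>0$, the values $\eta_{j-4},\eta_{j-3}$ are within $O(\delta)$ of $[0,2]$. The next three steps are Lipschitz functions of these values, up to errors $O(\delta)$. Hence for small $\delta$,

$$-0.01\le\eta_j\le1.01,\qquad|\theta_j|\le2,\qquad|\theta_{j-2}\theta_j|\le1/4. \tag{3.7}$$

This proves the first assertion.

Now let $j$ be bad. Bounding the determinant of a $2\times2$ principal submatrix of the form (2.4) from below, we get $a_{2j-3}^2a_{2j-1}^2/4\le R(\hat s_{j-1})\le4$ for $j\ge2$. Also $a_1^2\le R(\hat s_0)\le4$. Since $1\pm\gamma_i\ge e^{-\ell_i}/2$, we can choose $C_0\ge9$ so that

$$\max\{16,\ |\theta_j|,\ 1+\eta_j,\ (1+\eta_j)^{-1}\}\le e^{\omega_j/3}. \tag{3.8}$$

Relations (3.7) and (3.8) give $|\theta_{j-2}\theta_j|\le\frac14\exp\frac23(\omega_{j-2}+\omega_j)$ for all $j\ge2$. By (3.2),

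$$\prod_{j=i+1}^l\xi_j=\frac{1+\eta_l}{1+\eta_i}\prod_{j=i}^{l-1}\theta_j .$$

We split the last product into groups of four consecutive factors, with at most three left over. Each group consists of two pairs $\theta_{j-2}\theta_j$, and (3.5) follows. Finally, (3.1) gives $\eta_{j-1}=\xi_j\zeta_j\|p_j\|/(\zeta_{j-1}\|p_{j-1}\|)$, so (3.6) follows from (3.5) and Lemma 2.3(b). □

## 4 Stability of the projected recurrence

The errors caused by discarding pairs will be shown to satisfy the CG recurrence, combined with projections onto a growing family of subspaces. Lemma 2.3(a) does not apply to this recurrence, because the projections mix the eigenvectors of $G$.

In this section Assumption 2.1 holds, $n\le K-2$, and $\xi_1,\dots,\xi_n$ are any numbers satisfying (3.5). The weights $\omega_j$ may be larger than in Section 3, provided that each is zero or at least one, and $\Omega$ denotes their sum. Let $\mathcal N_k=\{0\}$ for $k\le m$ and

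$$\mathcal N_k=\{v\in\mathcal K_{n+1}:\ v_j+\xi_jv_{j-1}=0,\ \ k-m\le j\le n\},\qquad m<k\le n. \tag{4.1}$$

These subspaces increase with $k$. With $\Pi_k$ the projector onto $\mathcal N_k$, we study

$$Z_0=0,\qquad Z_{k+1}\in\mathcal N_k,\qquad (TZ)_k-\Pi_kGZ_k=F_k,\qquad0\le k\le n. \tag{4.2}$$

### 4.1 Reduction to two dimensions

The projectors depend continuously on the $\xi_j$, and a small perturbation preserves (3.5) with a doubled constant. In bounding the solution of (4.2) we may thus suppose that all $\xi_j\ne0$.

Let $\nu_0=1$, $\nu_j=-\xi_j\nu_{j-1}$ for $1\le j\le n$, $\nu_{n+1}=0$, and $\nu^J=\sum_{j\ge J}\nu_je_j$. We write $J=J_k=k-m-1$. For $k>m$, the space $\mathcal N_k$ is the orthogonal sum of $\mathcal K_J$ and $\mathrm{span}(\nu^J)$.

Since $Z_k\in\mathcal N_{k-1}$, its coordinates with $j\ge J-1$ equal $\sigma_k\nu_j$ for a number $\sigma_k$, and $\sigma_k=0$ for $k\le m+1$. Taking the inner product of (4.2) with $\nu^J$, we obtain

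$$(T\sigma)_k-\lambda_k\sigma_k=\frac{\langle\nu^J,F_k\rangle}{\|\nu^J\|^2},\qquad\lambda_k=\frac{\langle\nu^J,G\nu^0\rangle}{\|\nu^J\|^2}. \tag{4.3}$$

Let $\gamma_i^\pm=\sqrt{(1\pm\gamma_i)/2}$, so that $a_i=2\gamma_{i-1}^-\gamma_i^+$. With $b_k=a_{2k}\sigma_k-a_{2k-1}\sigma_{k-1}$ we have $(T\sigma)_k=a_{2k}b_k-a_{2k+1}b_{k+1}$. Define $V_k=(A_k,B_k)$ by

$$A_k=\gamma_{2k-1}^-b_k/2,\qquad A_k+B_k=\gamma_{2k}^+\sigma_k. \tag{4.4}$$

Let $D=\mathrm{diag}(1,-1)$, and let $E_k$ be the linear map $(A,B)\mapsto(A_+,B_+)$, where

$$A_+=A-\lambda_k(A+B)/2,\qquad B_+=A_++A+B.$$

The homogeneous form of (4.3) is then

$$V_{k+1}=e^{(\ell_{2k}+\ell_{2k+1})/2}(I-\gamma_{2k+1}D)(E_k+\gamma_{2k}D)V_k. \tag{4.5}$$

To verify this, put $A'=\gamma_{2k+1}^+b_{k+1}/2$ and $B'=A'+\gamma_{2k}^-\sigma_k$. The equation reads $\gamma_{2k}^-A'=\gamma_{2k}^+A_k-\lambda_k\sigma_k/4$. Multiplication by $2\gamma_{2k}^+$ gives $\sqrt{1-\gamma_{2k}^2}\,(A',B')=(E_k+\gamma_{2k}D)V_k$. From (4.4) we get $A_{k+1}=A'\gamma_{2k+1}^-/\gamma_{2k+1}^+$ and $B_{k+1}=B'\gamma_{2k+1}^+/\gamma_{2k+1}^-$, which yields (4.5).

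### 4.2 An energy estimate

For $1\le j\le n+1$ let

$$u_j=\gamma_{2j}^+\gamma_{2j+1}^+\nu_j+\gamma_{2j}^-\gamma_{2j-1}^-\nu_{j-1},\qquad u_j'=\gamma_{2j}^-\gamma_{2j+1}^+\nu_j-\gamma_{2j}^+\gamma_{2j-1}^-\nu_{j-1},$$

and $q_j=(u_j',-u_j)$. Then

$$2u_j'=a_{2j+1}\nu_j-a_{2j}\nu_{j-1},\qquad|q_j|^2=(\gamma_{2j+1}^+\nu_j)^2+(\gamma_{2j-1}^-\nu_{j-1})^2>0. \tag{4.6}$$

For $V=(A,B)$ we define the norms

$$\|V\|_J^2=\sum_{j\ge J}(A^2u_j^2+B^2u_j'^2).$$

The next lemma is modelled on the energy identity for the discrete wave equation [5].

**Lemma 4.1.** *Let $m+2\le k\le n$, $J=J_k$ and $E_kV=(A_+,B_+)$. Then*

$$\|V\|_J^2-\|E_kV\|_{J+1}^2=(\gamma_{2J}^-u_JA+\gamma_{2J}^+u_J'B)^2+(\gamma_{2J}^+u_JA_++\gamma_{2J}^-u_J'B_+)^2. \tag{4.7}$$

**Proof.** Put $U=\gamma_{2J}^+u_J$ and $U'=\gamma_{2J}^-u_J'$, so that $U+U'=\gamma_{2J+1}^+\nu_J$. From (2.4) and (4.6),

$$\frac{\lambda_k}4\|\nu^J\|^2=\sum_{j>J}u_j'^2+(U+U')U',\qquad\Big(1-\frac{\lambda_k}4\Big)\|\nu^J\|^2=\sum_{j>J}u_j^2+(U+U')U.$$

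The definition of $E_k$ gives $(1-\lambda_k/4)(A_+-A)+(\lambda_k/4)(B_++B)=0$ and $A_++A=B_+-B$. Multiplying the first relation by $(A_++A)\|\nu^J\|^2$, we get

$$\|E_kV\|_{J+1}^2+(U+U')(UA_+^2+U'B_+^2)=\|V\|_{J+1}^2+(U+U')(UA^2+U'B^2).$$

The second term on the left equals $(UA_++U'B_+)^2+UU'(B_+-A_+)^2$. The second term on the right equals $(UA-U'B)^2+UU'(A+B)^2$. The terms with $UU'$ cancel. It remains to use

$$(UA-U'B)^2=A^2u_J^2+B^2u_J'^2-(\gamma_{2J}^-u_JA+\gamma_{2J}^+u_J'B)^2.\qquad\square$$

We call $J\in[1,n]$ *quiet* if $\sum_{j=J-1}^l\omega_j\le(l-J+2)/10$ for all $l\in[J-1,n]$.

**Lemma 4.2.** *At most $10\Omega$ indices are not quiet. For quiet $J$ and $j\ge J$,*

$$|q_j|\le C\,0.6^{j-J}|q_J|,\qquad C^{-1}|q_J||V|\le\|V\|_J\le C|q_J||V|. \tag{4.8}$$

*For every $J\in[1,n]$,*

$$\|\nu^{J-1}\|\,|V|\le Ce^{C\Omega}\|V\|_J. \tag{4.9}$$

**Proof.** If $J$ is not quiet, then $J-1$ is the left end of an interval on which the mean of $\omega_j$ exceeds $1/10$. Choosing such intervals greedily from the left, we cover all these points by disjoint intervals. This proves the first assertion.

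By the definitions of $u_j$ and $\omega_j$,

$$|\nu_{j-1}|\le e^{\omega_{j-1}}(3|u_j|+1.1|\nu_j|).$$

We apply this for $j=J,\dots,J+i-1$, stopping earlier if $j$ reaches $n+1$. Let $\Omega_i$ be the sum of $\omega_j$ over $J-1\le j\le\min(J+i-1,n)$. Using (3.5), we obtain

$$|\nu_{J-1}|\le3i\,1.1^ie^{\Omega_i}\Big(\sum_{j\ge J}u_j^2\Big)^{1/2}+C\,0.55^ie^{2\Omega_i}|\nu_{J-1}|.$$

The same holds with $u_j'$. Since $0.55e^{0.2}<1$, for quiet $J$ the last term is at most $|\nu_{J-1}|/2$ for some $i\le C$. For general $J$ this holds for some $i\le C(1+\Omega)$. Thus $|\nu_{J-1}||V|$ is at most $C\|V\|_J$ in the first case and at most $Ce^{C\Omega}\|V\|_J$ in the second.

By (3.5), $\|\nu^{J-1}\|\le Ce^\Omega|\nu_{J-1}|$, which gives (4.9). For quiet $J$, (3.5) and (4.6) give $|q_j|\le C\,0.6^{j-J}|\nu_{J-1}|$. Also $|q_J|\ge|\nu_{J-1}|/2$, because $J-1$ is good. This proves (4.8). □

By Lemma 4.1, each step of (4.5) increases the norm by a factor $1+O(|\gamma_{2k}|+|\gamma_{2k+1}|)$ at most, when these numbers are small. This is not sufficient, since (2.6) bounds only the sum of their squares. We absorb the first-order terms in the loss of energy (4.7).

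**Lemma 4.3.** *Let $m+2\le k_0\le k_1\le n$ and let (4.5) hold for $k_0\le k<k_1$. Then*

$$\|V_{k_1}\|_{J_{k_1}}\le\Gamma^Ce^{C\Omega}\|V_{k_0}\|_{J_{k_0}}.$$

**Proof.** We may suppose that all $V_k\ne0$. Let $h_k=|\gamma_{2k}|+|\gamma_{2k+1}|$ and, with $J=J_k$,

$$\mathcal E_k=\|V_k\|_J^2,\qquad\phi_k=1-\frac{\|E_kV_k\|_{J+1}^2}{\mathcal E_k}\in[0,1],\qquad\Lambda_k^2=\frac1{\mathcal E_k}\sum_{j\ge J}(A_ku_j+B_ku_j')^2\le2.$$

(i) Apart from its scalar factor, the right side of (4.5) equals

$$E_kV_k+\gamma_{2k}DV_k-\gamma_{2k+1}DE_kV_k-\gamma_{2k}\gamma_{2k+1}V_k. \tag{4.10}$$

The map $D$ preserves $\|\cdot\|_{J+1}$, and both $V_k$ and $E_kV_k$ have this norm at most $\sqrt{\mathcal E_k}$. In the square of the norm of (4.10), the terms linear in the $\gamma$'s are the inner products of $E_kV_k$ with $DV_k$ and with $DE_kV_k$. They are sums of expressions

$$A\tilde Au_j^2-B\tilde Bu_j'^2=\tfrac12(Au_j+Bu_j')(\tilde Au_j-\tilde Bu_j')+\tfrac12(Au_j-Bu_j')(\tilde Au_j+\til-\tilde Bu_j'+2\tilde Bu_j'),$$

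so every product contains a factor of the type summed in $\Lambda_k$, formed for $V_k$ or for $E_kV_k$. Moreover, $E_kV_k$ differs from (4.10) by at most $Ch_k\sqrt{\mathcal E_k}$ in norm. The Schwarz inequality therefore gives

$$\log(\mathcal E_{k+1}/\mathcal E_k)\le\ell_{2k}+\ell_{2k+1}-\phi_k+Ch_k(\Lambda_k+\Lambda_{k+1}+h_k). \tag{4.11}$$

(ii) We show that

$$\sum_{k=k_0}^{k_1}\Lambda_k^2\le C\Big(\sum_{k=k_0}^{k_1-1}\phi_k+\Omega+\log2M\Big). \tag{4.12}$$

Let $d(V,q)$ be the sine of the angle between the lines spanned by $V$ and $q$. It satisfies the triangle inequality, and $|Au_j+Bu_j'|=|V||q_j|\,d(V,q_j)$. Put $\vartheta_k=d(V_k,q_J)+d(q_J,V_{k+1})$ for $k<k_1$, and $\vartheta_{k_1}=1$. For $k<k_1$ and quiet $J=J_k$ we claim that

$$\vartheta_k\le C\big(\sqrt{\phi_k}+h_k+|\gamma_{2J}|\big). \tag{4.13}$$

This is trivial if $\phi_k>1/2$. Otherwise (4.8) gives $|V_k|\le C|E_kV_k|$. Each square in (4.7) is at most $\phi_k\mathcal E_k$, and $\gamma_{2J}^\pm=2^{-1/2}+O(|\gamma_{2J}|)$. By (4.8), both $d(V_k,q_J)$ and $d(E_kV_k,q_J)$ are thus at most $C(\sqrt{\phi_k}+|\gamma_{2J}|)$. Finally, $d(E_kV_k,V_{k+1})\le Ch_k$ by (4.10). This proves (4.13).

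The triangle inequality gives $d(V_k,q_{J+i})\le\sum_{l=k}^{\min(k+i,k_1)}\vartheta_l$. For quiet $J$, relation (4.8) then yields

$$\Lambda_k\le C\sum_{i\ge0}0.6^i\,d(V_k,q_{J+i})\le C\sum_{l=k}^{k_1}0.6^{l-k}\vartheta_l.$$

At most $10\Omega$ indices are not quiet, and $\Lambda_k,\vartheta_k\le2$ always. Squaring and summing, and using (4.13) and (2.6), we obtain (4.12).

(iii) We sum (4.11) and use $2h\Lambda\le\epsilon\Lambda^2+h^2/\epsilon$. If the absolute constant $\epsilon$ is small, then by (4.12) the terms $\phi_k$ have a nonpositive total coefficient. Hence $\log(\mathcal E_{k_1}/\mathcal E_{k_0})\le C(\Omega+\log2M)$ by (2.6). □

**Theorem 4.1.** *Under the assumptions of this section, every solution of (4.2) satisfies*

$$\max_{k\le n+1}\|Z_k\|\le\Gamma^Ce^{C\Omega}\max_{k\le n}\|F_k\|.$$

**Proof.** The right side of (4.3) adds to $V_{k+1}$ a vector of length at most $\Gamma^C\|F_k\|/\|\nu^J\|$. By (4.6), $\sum_{j>J}|q_j|^2\le\|\nu^J\|^2$, so this vector has norm $\|\cdot\|_{J+1}$ at most $\Gamma^C\|F_k\|$. By superposition, Lemma 4.3, (4.9) and (4.4) give

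$$|\sigma_k|\,\|\nu^{J-1}\|\le\Gamma^Ce^{C\Omega}\max_j\|F_j\|,\qquad m+2\le k\le n.$$

The vector $Z_k-\sigma_k\nu^{J-1}$ lies in $\mathcal K_{J-1}$, which $G$ maps into $\mathcal K_J\subset\mathcal N_k$. Therefore $\|(I-\Pi_k)GZ_k\|\le4|\sigma_k|\|\nu^{J-1}\|$. It remains to apply Lemma 2.3(a) to $(TZ)_k-GZ_k=F_k-(I-\Pi_k)GZ_k$. □

## 5 Rate of convergence

### 5.1 Unit stepsizes

**Theorem 5.1.** *There are absolute constants $C_*>C$ with the following property. Let Assumption 2.1 hold, $m\ge C_*\log_2(2MK)$, and $t_k=1$ for all $k$. Then Algorithm 2.1 is well defined for $k\le K-2$, and for these $k$:*

*(a) $\|\bar x_k-c_k\|+\|x_{k+1}-c_k-\zeta_kp_k\|\le(2MK)^C\,2^{-m}\,\|c_{k+1}-c_k\|$;*

*(b) $f(c_k)\le f(\bar x_k)\le f(c_{k-1})$ if $k\ge1$;*

*(c) with at most $C\log2M$ exceptions, $f(c_{k+1})\le f(x_{k+1})\le f(c_k)$, and the unit step satisfies (1.1) whenever $\varepsilon_1\le0.45$ and $\varepsilon_2\ge0.6$.*

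**Proof.** From the computed points we reconstruct approximate CG vectors,

$$\tilde c_0=x_0,\qquad\tilde p_k=(x_{k+1}-\tilde c_k)/\zeta_k,\qquad\tilde c_{k+1}=\tilde c_k+\alpha_k\tilde p_k.$$

Their errors $z_k=\tilde c_k-c_k\in\mathcal K_k$ and $w_k=\tilde p_k-p_k\in\mathcal K_{k+1}$ satisfy $z_{k+1}=z_k+\alpha_kw_k$. We have exactly

$$s_j=\zeta_j\tilde p_j+\eta_{j-1}\zeta_{j-1}\tilde p_{j-1},\qquad j\ge1. \tag{5.1}$$

By Lemma 2.1, $w_k=0$ for $k\le m$. We proceed by induction on $n\le K-2$. Suppose that $x_0,\dots,x_n$ are defined and that $\bar w=\max_{j<n}\|w_j\|\le\Gamma^{-C_1}$, where $C_1$ is a large absolute constant. In this proof $O(a)$ denotes a quantity bounded by $\Gamma^Ca$, with $C$ independent of $C_1$ and $C_*$. We put $\chi=2^{-m}+\bar w^2$. Throughout, $k\le n$, so that $z_k=O(\bar w)$.

(i) *Conditioning.* By Lemma 2.3(b) and induction on $j<n$, we have $\Gamma^{-C}\le\zeta_j\le\Gamma^C$, $\|\hat s_j\|\ge\Gamma^{-C}$ and $s_j-\hat s_j=O(\bar w)$. Hence $s_j\ne0$, and $\zeta_{j+1}=1/R(s_j)$ satisfies (3.4). Thus Lemma 3.1 applies, and $e^\Omega\le\Gamma^C$ by (3.3).

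By (3.1) and (3.6), the coordinate matrix of $\hat s_0,\dots,\hat s_n$ has an inverse of norm $O(1)$. Consequently, the coordinate matrices of any subset of these vectors, and of the columns of any $S_k$, have smallest singular value at least $\Gamma^{-C}$. In particular, $x_{n+1}$ is defined. Note that $\mathcal N_k$ is the orthogonal complement in $\mathcal K_{n+1}$ of the vectors $\hat s_j$, $\max(0,k-m)\le j\le n$.

(ii) *The error equation.* We apply $Q_k$ to (5.1) for $k-m\le j<k$ and use (3.6). This gives

$$Q_k\tilde p_{k-1}=O(2^{-m}), \tag{5.2}$$

where the left side vanishes for $k\le m$. Since $x_k=\tilde c_k-\eta_{k-1}\zeta_{k-1}\tilde p_{k-1}$ and $r_k=-p_k+\beta_{k-1}p_{k-1}$, relations (2.2) and (5.2) yield

$$\bar x_k=c_k+Q_kz_k+O(2^{-m}),\qquad -Q_kr_k=p_k+\beta_{k-1}Q_kw_{k-1}+O(2^{-m}). \tag{5.3}$$

The vector $\Delta_k=x_{k+1}-c_k-\zeta_kp_k=z_k+\zeta_kw_k$ lies in the range of $Q_k$ by (2.2), and

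$$\Delta_k=Q_k\big[z_k+\zeta_k(\beta_{k-1}w_{k-1}-GQ_kz_k)\big]+O(2^{-m}). \tag{5.4}$$

In particular, $\Delta_k=O(\bar w+2^{-m})$.

(iii) *The errors are close to $\mathcal N_k$.* For $k-m\le j<k$ we have $\langle\Delta_k,\hat s_j\rangle=\langle\Delta_k,\hat s_j-s_j\rangle=O(\chi)$. For any $v$ in the range of $Q_k$,

$$\langle v,p_{k-1}\rangle=\langle v,Q_k\tilde p_{k-1}-w_{k-1}\rangle=O\big((2^{-m}+\bar w)\|v\|\big).$$

Hence $\langle\Delta_k,p_{k-1}\rangle$ and $\langle Q_kz_k,p_{k-1}\rangle$ are $O(\chi)$. Since $Q_kz_k\in\mathcal K_k$ and $G$ is tridiagonal, (5.4) gives

$$\langle\Delta_k,p_k\rangle=-\zeta_k\langle Q_kz_k,Gp_k\rangle+O(2^{-m})=O(\chi).$$

Also $\Delta_k\perp p_j$ for $j>k$. Therefore $\langle\Delta_k,\hat s_j\rangle=O(\chi)$ for all $j\ge k-m$, and $(I-\Pi_k)\Delta_k=O(\chi)$ by (i).

We have $z_{k+1}=(1+\eta_k)\Delta_k-\eta_kz_k$. By (3.6), $z_{k+1}$ is thus a combination of $\Delta_0,\dots,\Delta_k$ with coefficients $O(1)$. As the subspaces $\mathcal N_k$ increase,

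$$(I-\Pi_k)z_{k+1}=O(\chi). \tag{5.5}$$

(iv) *Closing the induction.* By (5.5), $\langle z_k,s_j\rangle=O(\chi)$ for all columns $s_j$ of $S_k$, so $Q_kz_k=z_k+O(\chi)$ by (i). For these columns also $\Pi_ks_j=\Pi_k(s_j-\hat s_j)$, so $\Pi_k(I-Q_k)=O(\bar w)$. Relation (5.4) now becomes

$$\Pi_k(w_k-\beta_{k-1}w_{k-1}+Gz_k)=O(\chi).$$

In view of (2.5) and (5.5), the vectors $Z_0=0$, $Z_{k+1}=\Pi_kz_{k+1}/|r_{k+1}|$ satisfy (4.2) with $F_k=O(\chi)$. Theorem 4.1 gives $z_{k+1}=O(\chi)$, and thus

$$\max_{j\le n}\|w_j\|\le\Gamma^{C_2}(2^{-m}+\bar w^2)$$

with an absolute constant $C_2$. We choose $C_*$ so that $4\Gamma^{2C_2}2^{-m}\le1$ and $2\Gamma^{C_2}2^{-m}\le\Gamma^{-C_1}$. Then the bound $\bar w\le2\Gamma^{C_2}2^{-m}$ passes from $n$ to $n+1$. Together with (5.3) and $\|c_{k+1}-c_k\|\ge\Gamma^{-C}$, this proves (a). For large $C_*$, assertion (b) follows by (2.1).

(v) *The unit step.* Put $\tau_k=\zeta_k/\alpha_k$, $W=\|c_{k+1}-c_k\|^2$ and $W'=\|\hat s_k-\zeta_kp_k\|^2$. Up to errors $O(2^{-m})$, we have $x_k+d_k-c_{k+1}=(\tau_k-1)\alpha_kp_k$ and $\|d_k\|^2=\tau_k^2W+W'$. Since $c_{k+1}\perp d_k$, for large $C_*$ we obtain

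$$\Big|\frac{\nabla f(x_k+d_k)^Td_k}{g_k^Td_k}-(1-\tau_k)\frac{\tau_kW}{\tau_kW+W'}\Big|\le0.001. \tag{5.6}$$

For a quadratic function, the unit step satisfies (1.1) if and only if the first quotient lies in $[2\varepsilon_1-1,\varepsilon_2]$. For good $k$ we have $0.49\le\tau_k\le1.02$, so (c) follows from (2.1), (5.6) and (3.3). □

### 5.2 Wolfe line search

In the exceptional iterations of Theorem 5.1(c), a line search may reject the unit step. This can be allowed for with a somewhat larger memory. The next theorem includes the values $\varepsilon_1=10^{-4}$, $\varepsilon_2=0.8$ used in [19].

**Theorem 5.2.** *There are absolute constants $C_*,C$ with the following property. Let Assumption 2.1 hold and $m\ge C_*\log^3(2MK)$. For $k\ge1$, let $t_k$ satisfy (1.1) with $0<\varepsilon_1\le0.01$ and $0.8\le\varepsilon_2\le0.9$, and let $t_k=1$ whenever this value satisfies (1.1). Then Algorithm 2.1 is well defined for $k\le K-2$. With $q=\lceil C\log2M\rceil$, at most $q$ of these stepsizes differ from one, and*

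$$f(x_k)\le f(c_{k-q}),\qquad q\le k\le K-1.$$

**Proof.** We follow the proof of Theorem 5.1, with the trial point $x_k+d_k$ in place of $x_{k+1}$ in the definitions of $\tilde p_k$ and $\Delta_k$. Let $n_0\le C\log2M$ be three times the number of bad indices, and let $\Gamma_1=\Gamma^{n_0}$ replace $\Gamma$ in the symbol $O$ and in the assumed bound on $\bar w$.

We add two statements to the induction hypothesis. First, $t_j\le\Gamma^C$ for $j<n$. Second, each maximal run of good indices contains at most two indices $j<n$ with $t_j\ne1$. Every such run is preceded by a bad index, so at most $n_0$ stepsizes differ from one.

(i) The right side of (5.1) now equals $d_j-(1-t_{j-1})d_{j-1}$. Define $\hat d_0=\hat s_0$ and $\hat d_j=\hat s_j+(1-t_{j-1})\hat d_{j-1}$. Then $d_j-\hat d_j=O(\bar w)$, and the transformations between $\{\hat s_j\}$ and $\{\hat d_j\}$ have norm $O(1)$. Condition (3.4) holds at $j$ whenever $t_{j-2}=1$.

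We give the weight $\omega_j=C\log\Gamma$ to all bad indices and to all $j$ with $t_i\ne1$ for some $j-6\le i<j$. For these $j$, relation (3.8) holds by Lemma 2.3(b). For the others, (3.7) holds as before. So (3.5) and (3.6) remain valid, with $e^\Omega\le\Gamma_1^C$.

(ii) The range of $S_k$ contains $x_{k-1}+d_{k-1}-x_k$ and the right side of (5.1) for $k-m<j<k$. Thus (5.2)–(5.4) remain valid. Parts (iii) and (iv) of the previous proof then apply with $d_j,\hat d_j$ instead of $s_j,\hat s_j$. They lead to (4.2) with $F_k=O(\chi)$, for the increasing subspaces

$$\mathcal N_k'=\{v\in\mathcal K_{n+1}:\ v\perp\hat d_j,\ \ \max(0,k-m)\le j\le n\}.$$

We have $\mathcal N_k'=\mathcal N_k$ unless $k>m$ and $t_{k-m-1}\ne1$, which happens at most $n_0$ times. One step of the recurrence amplifies its data by a factor of at most $\Gamma^C$.

Between two exceptional indices we use Theorem 4.1. If $i$ is the earlier one, we replace $Z_j$ by zero for $j\le i+1$, and include the terms with $Z_i$, $Z_{i+1}$ in $F_{i+1}$, $F_{i+2}$. Altogether,

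$$\max_{j\le n}\|w_j\|\le\Gamma_1^{Cn_0}(2^{-m}+\bar w^2).$$

Since $n_0\log\Gamma_1\le C\log^3\Gamma$, the bound on $\bar w$ is propagated as before. Relation (5.6) holds with $W'=\|\hat d_k-\zeta_kp_k\|^2$.

(iii) It remains to verify the two added statements. A Wolfe stepsize is at most twice the exact one, so

$$t_n\le2\|x_n-c_{n+1}\|/\|d_n\|\le2+2\|x_n+d_n-c_{n+1}\|/\|d_n\|\le\Gamma^C.$$

Now consider a run of good indices. In it $\tau_k\ge0.24$, since $\zeta_k\ge1/4$. By (5.6), the unit step is accepted if $\tau_k\le1.95$. For small $\delta$, this holds whenever $R(\hat d_{k-1})\ge0.515$.

Suppose that the unit step is rejected at $k$. Then (5.6) gives $\tau_k^2W\ge0.97W'$, so $v=\hat d_k/\|\hat d_k\|$ has $v_k\ge0.7$. Up to an error of at most $C\delta$, relation (2.4) and the Schwarz inequality give

$$R(v)\ge v_k^2+\tfrac15(2v_k-v_{k-1}-v_{k-2})^2\ge0.49+\tfrac15\big(1.4-\sqrt{1.02}\big)^2>0.52.$$

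Thus the next unit step in the run is accepted.

Suppose instead that $t_k=1$. Then $\hat d_{k+1}$ and $\hat d_{k+2}$ lie in $\mathrm{span}(e_k,e_{k+1},e_{k+2})$, on which $R\ge2-\sqrt2-C\delta>0.52$. Hence $t_{k+2}=t_{k+3}=1$, and by induction all later steps of the run are unit steps. The run therefore contains at most two rejections, which completes the induction.

As in Theorem 5.1(c), $f(x_{k+1})\le f(c_k)$ whenever $\omega_k=0$ and $t_k=1$. Fewer than $q$ indices fail these conditions. The last assertion follows, because both $f(x_k)$ and $f(c_k)$ decrease. □

### 5.3 Spectra without wide gaps

Assumption 2.1 can be verified from a lower bound on the spectral measure alone. No smoothness of this measure is needed.

**Corollary 5.1.** *Let the eigenvalues of $G$ lie in $[\underline G,\overline G]$, where $\underline G>0$ and $\kappa=\overline G/\underline G\ge2$. Let $0<\varepsilon\le1/2$ and*

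$$k=\big\lceil\tfrac12\sqrt\kappa\,\log(2/\varepsilon)\big\rceil+1,\qquad K=k+2.$$

*Divide $[\underline G,\overline G]$ into $7K$ closed intervals by the points*

$$\tfrac12(\overline G+\underline G)+\tfrac12(\overline G-\underline G)\cos\frac{i\pi}{7K},\qquad0\le i\le7K.$$

*Then Algorithm 2.1 with unit stepsizes gives $\|\bar x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ in each of the following cases.*

*(a) Every interval has $\mu$-measure at least $\mu_0>0$, and $m\ge C\log(1/(\mu_0\varepsilon))$.*

*(b) Every interval contains an eigenvalue, $g_0/|g_0|$ is uniformly distributed on the unit sphere, and $m\ge C\log(N/(\varepsilon\varepsilon'))$ with $0<\varepsilon'<1$. In this case the conclusion holds with probability at least $1-\varepsilon'$.*

**Proof.** (a) The measure $\mu$ has at least $7K/2$ atoms, so $r_K\ne0$. Let $j\le K$. By Bernstein's inequality in the angular variable, $|\varphi_j|$ is at least half of its maximum over $[\underline G,\overline G]$ throughout one of the intervals. Since $\int\varphi_j^2\,d\mu=1$, this maximum is at most $2/\sqrt{\mu_0}$.

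Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By the extremal property of Chebyshev polynomials outside an interval, Assumption 2.1 holds with

$$L=\overline G,\qquad M=2\rho^{-K}/\sqrt{\mu_0}. \tag{5.7}$$

Since $7K\mu_0\le2$, we get $\log\Gamma\le C\log(1/(\mu_0\varepsilon))$. Theorem 5.1(b) and the classical bound $\|c_j-x^*\|\le2\rho^j\|x_0-x^*\|$, see [13], now give the assertion.

(b) Choose a unit eigenvector for each interval. The component of $g_0/|g_0|$ along it has modulus less than $t$ with probability at most $t\sqrt N$. Hence, with probability at least $1-\varepsilon'$, every interval has measure at least $\mu_0=\varepsilon'^2/(49K^2N)$. As $K\le N$, part (a) applies. □

The bound (5.7) can also be inserted into Theorem 5.2. With the cube of the logarithm as memory, the line search method then reaches the same accuracy with logarithmically many extra iterations, provided that $K$ is enlarged to include them.

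## 6 Examples

### 6.1 Model problems

A tridiagonal Toeplitz matrix with diagonal $a$ and off-diagonal $-b/2$, where $a>b>0$, has the eigenvalues $a+b\cos(j\pi/(N+1))$. With $\underline G=a-b$ and $\overline G=a+b$, the condition on the eigenvalues in Corollary 5.1(b) holds as soon as $7K\le N+1$.

For random least squares problems, let $G=XX^T/N'$, where $X$ is a standard Gaussian $N\times N'$ matrix and $N/N'\to y\in(0,1)$. Let $g_0$ be independent of $X$. Then, in probability, $\mu$ tends to the Marchenko–Pastur law and the extreme eigenvalues tend to $(1\pm\sqrt y)^2$, see [1]. Suppose that the ratio $\kappa$ of these limits is at least 2.

In the angular variable $\theta$, the limit density is at least $\sin^2\theta/(2\pi)$, so (5.7) holds for the limit measure with $\mu_0=K^{-3}/C$. The polynomials $\varphi_0,\dots,\varphi_K$ depend continuously on finitely many moments, so the same bound, doubled, holds with probability tending to one. Thus $m=O(\log(\kappa/\varepsilon))$ pairs suffice for $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, independently of $N$.

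### 6.2 Limits of the estimates

Any positive numbers $a_1,\dots,a_{2N-1}$ occur for some problem: take for $G$ the tridiagonal matrix $T$ of order $N$, and for $g_0$ the first coordinate vector. Below, $N$ is sufficiently large, the stepsizes are one, and we examine the first iteration in which a pair is discarded. By Lemma 2.1,

$$\frac{\|\bar x_{m+1}-c_{m+1}\|}{\|c_{m+1}-c_m\|}=\frac{|\eta_m|}{1+\eta_m}\,|\nu_m|\Big(\sum_{j=0}^m\nu_j^2\Big)^{-1/2}. \tag{6.1}$$

Let $\beta,\eta>0$ satisfy $\eta=\beta-2\beta\eta/(\beta+\eta^2)$, and take

$$\alpha_0=\beta_0=1/\eta,\qquad\alpha_j=1,\quad\beta_j=\beta\quad(j\ge1),\qquad\frac{\zeta_0}{\alpha_0}=1-\frac{\beta-\eta}{2(1+\eta)}.$$

From (2.4) and (3.2) we find $\xi_1=(\beta-\eta)/2$, $\eta_j=\eta$ for $j\ge1$, and $\xi_j=\eta/\sqrt\beta$ for $j\ge2$.

For $\beta=1$, the number $\eta=0.3611\dots$ is the real root of $\eta^3-\eta^2+3\eta-1$. All $a_i\le1$, and the $\varphi_k$ satisfy the Chebyshev recurrence from $k=2$ on, so $L=4$ and $M\le CK$. The quotient (6.1) is at least $\eta^m/C$. Thus the factor $2^{-m}$ in Theorem 5.1(a) cannot be replaced by $0.36^m$.

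For $\beta=4$ and $\eta=2$, all $\xi_j=1$, and (6.1) equals $2/(3\sqrt{m+1})$. Thus exponential decay in $m$ fails without some regularity assumption.

The second factor $P_k^T$ in (1.2) is also essential. Without it we get $x_{k+1}=(I-\zeta G)\bar x_k$, which is Anderson acceleration of type I. Take $a_i=1$ for $i\ge1$ and the constant $\zeta=1/L=1/4$. Then $s_j=(p_j+2p_{j-1}+p_{j-2})/4$ for $1\le j\le m$, with $p_{-1}=0$, and $x_{m+1}-c_{m+1}=-(3p_m+p_{m-1})/4$. The vector $\sum_{j\le m}(-1)^j(j+1)p_j$ is orthogonal to $s_1,\dots,s_m$. Hence the left side of (6.1) is at least $1/(2\sqrt{m+1})$, although $M\le CK$.

## 7 Conclusions

On quadratic functions with regular spectrum, the one-block BNS method with the usual scaling and unit steps needs only logarithmic memory to follow the CG method. With a Wolfe line search that tries the unit step first, polylogarithmic memory suffices, and only logarithmically many unit steps are rejected. For this class of problems, the one-step properties of the block update found in [19] thus lead to the CG rate of convergence.

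The examples show that a regularity assumption is needed for exponentially accurate agreement with CG. They do not decide whether the rate $O(\sqrt\kappa\log(1/\varepsilon))$ persists for spectra with gaps or outliers. This question and the corresponding one for the L-BFGS method are left open.
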